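# A Short Proof of Consensus under Social Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Sarwate and Javidi that social sampling with decreasing step sizes reaches consensus almost surely. The sum of all future errors is added to the current estimates. The shifted estimates have a constant network average, which identifies the limit in advance, and one deterministic inequality shows that they approach it. No theorem from stochastic approximation is used. Examples with two agents show that two hypotheses implicit in the original proof are needed, and that the limit can be biased when the updates are not balanced.

## I. Introduction

A network can learn the distribution of its members' opinions even if each message names only one opinion. In the *social sampling* protocol of Sarwate and Javidi [1], every agent keeps a histogram, draws a message from it, and moves the histogram toward the messages it receives. Their main theorem [1, Theorem 1] says that, with suitably decreasing steps, all the histograms converge almost surely to a common limit. If the updates conserve the network average, this limit is the true histogram.

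We give a short proof of this theorem. The update is a deterministic averaging step plus an error, and the errors form a convergent series. We add the tail of that series to the state. The shifted state has a constant average and contracts toward it, up to a vanishing term. The convergence proof uses only the spectral theorem for symmetric matrices and the almost sure convergence of $L^2$-bounded martingales.

The statement printed in [1] needs two adjustments. First, its proof uses connectivity and a second moment bound. Neither follows from the listed conditions, so we state both. Second, the claim that the limit has the true histogram as its mean is false in general. We compute the mean exactly, and recover the claim for balanced updates, including both decreasing-step algorithms of [1]. Section IV gives a counterexample for each of these points.

### Related work

The proof in [1] checks the hypotheses of a general theorem of Kushner and Yin [2, Theorem 5.2.1], which rests on the ODE method. That theorem gives convergence to a limit set. Since the consensus states form a continuum, convergence to a single point takes a further argument.

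The closest later work is by Liu, He and Fang [3]. They change to orthogonal coordinates, control the disagreement with a quoted stability lemma for linear recursions (see [4], [5]), and then sum the recursion for the average. The series formula for the limit appears in their paper. They allow switching directed graphs, but assume independent doubly stochastic weights and an extra regularity condition on the steps.

Almost sure consensus under additive noise was established earlier by Huang and Manton [6] and by Kar and Moura [7]. The latter also argue in two parts, with a stochastic Lyapunov theorem for the disagreement and martingale convergence for the average. Chen, Duan, Mei and Bullo [8] treat mean square convergence for general singular mean dynamics, using the Jordan form and a Lyapunov equation.

Absorbing future noise into the iterate is an old idea: it is a form of the perturbed state method [2, Ch. 6]. Arguing path by path from a convergent noise series is also standard [5], and Bravo and Cominetti [9] use a related shift for nonexpansive maps. Our contribution is to use the shift so that it does the whole job. It gives the existence of the limit, its value, and agreement at once, with no ODE, stochastic Lyapunov argument, stability lemma, or separate treatment of two components.

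## II. Model and Algorithms

We write $[n]=\{1,\dots,n\}$. Distributions are row vectors, $\mathbf e_m$ is the point mass at $m$, and $\mathbf 1$ is the all-ones column vector. The norm $\|\cdot\|$ is the Frobenius norm.

### A. Problem setup

There are $n\ge2$ agents with fixed initial opinions $X_i\in[M]$. Their target is
$$\Pi=\frac1n\sum_{i=1}^n\mathbf e_{X_i}.$$
At time $t=0,1,\dots$, agent $i$ holds an estimate $Q_i(t)$, starting from $Q_i(0)=\mathbf e_{X_i}$. As in [1], the estimates are probability vectors at all times.

Let $\mathcal F_t$ be the history before round $t$, which determines the estimates $Q_i(t)$. In round $t$, agent $i$ sends a random message $Y_i(t)\in\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_M\}$, where $\mathbf 0$ means silence. Put $P_i(t)=\mathbb E[Y_i(t)\mid\mathcal F_t]$. Stacking rows gives $n\times M$ matrices $\mathbf Q(t)$, $\mathbf Y(t)$ and $\mathbf P(t)$.

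### B. Social sampling and linear updates

The protocol is
$$\mathbf Q(t+1)=\mathbf Q(t)+\delta(t)\mathbf V(t),\qquad 
\mathbf V(t)=-A(t)\mathbf Q(t)+\big(W(t)-B(t)\big)\mathbf Y(t).\tag{1}$$
The steps $\delta(t)$ are deterministic. The weight $W_{ij}(t)\ge0$ vanishes unless $i$ and $j$ are neighbors at time $t$, and $A(t),B(t)$ are diagonal. These three matrices are integrable and may depend on the messages.

Let $S(t)=W(t)-B(t)$, and let a bar denote conditional expectation given $\mathcal F_t$. The conditions in [1] concern the matrices
$$\bar H(t)=\bar S(t)-\bar A(t),\qquad 
\mathbf C(t)=S(t)\big(\mathbf P(t)-\mathbf Q(t)\big)+\big(S(t)-\bar S(t)\big)\mathbf Y(t).$$
In the conditional expectation of $\mathbf C(t)$, the two terms $\bar S(t)\mathbf P(t)$ cancel, leaving
$$\bar{\mathbf C}(t)=\mathbb E[S(t)\mathbf Y(t)\mid\mathcal F_t]-\bar S(t)\mathbf Q(t).\tag{2}$$
Substituting in (1) gives
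$$\bar{\mathbf V}(t)=\bar H(t)\mathbf Q(t)+\bar{\mathbf C}(t).\tag{3}$$

### C. Example algorithms

The two decreasing-step algorithms of [1] have the following form. Fix a connected graph with symmetric positive edge weights $w_{ij}$ and weighted Laplacian $L$. Put $w=\max_i\sum_jw_{ij}$.

*1) Averaging.* Take $\mathbf P(t)=\mathbf Q(t)$, $W_{ij}(t)=w_{ij}$, $A_{ii}(t)=\sum_jw_{ij}$ and $B(t)=0$, with $w\delta(t)\le1$.

*2) Exchange with censoring.* Take $P_{i,m}(t)=Q_{i,m}(t)$ if $Q_{i,m}(t)\ge w\delta(t)$, and $P_{i,m}(t)=0$ otherwise. Let $W_{ij}(t)=w_{ij}$ if neither $i$ nor $j$ is silent, and $W_{ij}(t)=0$ otherwise. Set $B_{ii}(t)=\sum_jW_{ij}(t)$ and $A(t)=0$.

## III. Analysis

We number the conditions as in [1].

### A. Mean preservation

The first condition matches the weight that an agent gives to its neighbors with the weight that it removes from itself.

**Condition 1 (Mixing coefficients).** For all $i$ and $t$, $\sum_jW_{ij}(t)=A_{ii}(t)+B_{ii}(t)$.

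This makes the row sums of $\bar H(t)$ vanish. The network average depends on the column sums, and a hypothesis on those is missing from [1, Lemma 2].

**Lemma 1.** *Suppose that, for all $t$, $\mathbf P(t)=\mathbf Q(t)$, the matrix $S(t)$ is independent of $\mathbf Y(t)$ given $\mathcal F_t$, and $\mathbf 1^\top\bar H(t)=0$. Then $\mathbb E[\mathbf 1^\top\mathbf Q(t)]=n\Pi$ for all $t$.*

*Proof.* By (2), $\bar{\mathbf C}(t)=0$. Hence $\mathbf 1^\top\bar{\mathbf V}(t)=0$ by (3). ∎

Under Condition 1, the balance hypothesis $\mathbf 1^\top\bar H(t)=0$ holds whenever $\bar W(t)$ is symmetric.

### B. Almost sure convergence

The next three conditions make the mean update a small perturbation of a fixed linear map.

**Condition 2 (Decreasing step size).** $\delta(t)\ge0$, $\sum_t\delta(t)=\infty$ and $\sum_t\delta(t)^2<\infty$.

**Condition 3 (Limiting dynamics).** $\|\bar H(t)-H\|=O(\delta(t))$ for a fixed symmetric matrix $H$ with $H\mathbf 1=0$.

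**Condition 4 (Bounded perturbation).** $\|\bar{\mathbf C}(t)\|=O(\delta(t))$.

The implied constants may depend on the sample path. In [1], the eigenvalues of $H$ must also lie in $(-1,1)$, which we do not need. We do need two properties used in the proof of [1, Theorem 1], in its item 2 and its closing paragraph respectively:
$$\sup_t\mathbb E\|\mathbf V(t)\|^2<\infty,\qquad \ker H=\mathbb R\mathbf 1.\tag{$*$}$$
The first holds whenever $A(t)$, $B(t)$ and $W(t)$ are uniformly bounded. The second says that the limiting network is connected.

Define the drift error $\mathbf D(t)=\bar{\mathbf V}(t)-H\mathbf Q(t)$ and the noise $\mathbf N(t)=\mathbf V(t)-\bar{\mathbf V}(t)$. Then (1) reads
$$\mathbf Q(t+1)=\mathbf Q(t)+\delta(t)H\mathbf Q(t)+\delta(t)\big(\mathbf D(t)+\mathbf N(t)\big).\tag{4}$$

**Theorem 1.** *Suppose Conditions 1–4 and $(*)$ hold. Then there is a random probability vector $\mathbf q^*$ such that $\mathbf Q(t)\to\mathbf 1\mathbf q^*$ almost surely. Its mean is*
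$$\mathbb E[\mathbf q^*]=\Pi+\frac1n\sum_{t\ge0}\delta(t)\,\mathbb E[\mathbf 1^\top\mathbf D(t)],\tag{5}$$
*and this equals $\Pi$ under the hypotheses of Lemma 1.*

*Proof.*

*1) Averaging contracts.* For $i\ne j$ we have $H_{ij}=\lim_t\bar W_{ij}(t)\ge0$, so
$$x^\top Hx=-\sum_{i<j}H_{ij}(x_i-x_j)^2\le0.$$
By $(*)$, the smallest and largest eigenvalues $\gamma,\Lambda$ of $-H$ on $\mathbf 1^\perp$ are positive. Hence
$$\|(I+\delta H)\mathbf Z\|\le(1-\gamma\delta)\|\mathbf Z\|\qquad\text{if }\mathbf 1^\top\mathbf Z=0\text{ and }0\le\delta\le1/\Lambda.\tag{6}$$

*2) The errors form a convergent series.* By (3),
$$\mathbf D(t)=(\bar H(t)-H)\mathbf Q(t)+\bar{\mathbf C}(t)=O(\delta(t)),$$
so $\sum_t\delta(t)\mathbf D(t)$ converges absolutely. The terms $\delta(t)\mathbf N(t)$ are martingale differences, and
$$\sum_t\mathbb E\|\delta(t)\mathbf N(t)\|^2\le\sum_t\delta(t)^2\,\mathbb E\|\mathbf V(t)\|^2<\infty.$$
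A series of martingale differences with summable second moments converges almost surely [10, §12.1]. So, almost surely, the tails
$$\mathbf R(t)=\sum_{s\ge t}\delta(s)\big(\mathbf D(s)+\mathbf N(s)\big)$$
exist and tend to $0$. Fix such a sample path.

*3) Add the tail to the state.* By (4),
$$\mathbf Q(t+1)+\mathbf R(t+1)=\mathbf Q(t)+\mathbf R(t)+\delta(t)H\mathbf Q(t).$$
Since $\mathbf 1^\top H=0$, the vector
$$\mathbf q^*=\tfrac1n\mathbf 1^\top\big(\mathbf Q(t)+\mathbf R(t)\big)\tag{7}$$
does not depend on $t$. Put $\mathbf Z(t)=\mathbf Q(t)+\mathbf R(t)-\mathbf 1\mathbf q^*$. Then $\mathbf 1^\top\mathbf Z(t)=0$, and $H\mathbf 1=0$ gives
$$\mathbf Z(t+1)=(I+\delta(t)H)\mathbf Z(t)-\delta(t)H\mathbf R(t).$$
Let $\varepsilon>0$. For all large $t$ we have $\delta(t)\le1/\Lambda$ and $\|H\mathbf R(t)\|\le\gamma\varepsilon$. For these $t$, (6) yields
$$\|\mathbf Z(t+1)\|-\varepsilon\le\big(1-\gamma\delta(t)\big)\big(\|\mathbf Z(t)\|-\varepsilon\big).$$
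The factors $1-\gamma\delta(t)$ lie in $[0,1]$, and their product tends to $0$ because $\sum_t\delta(t)=\infty$. Thus $\limsup_t\|\mathbf Z(t)\|\le\varepsilon$. It follows that $\mathbf Z(t)\to0$, and so $\mathbf Q(t)\to\mathbf 1\mathbf q^*$.

As a limit of probability vectors, $\mathbf q^*$ is a probability vector. Bounded convergence gives $\mathbb E[\mathbf q^*]=\lim_t\frac1n\mathbb E[\mathbf 1^\top\mathbf Q(t)]$. This limit equals (5) by (4), and it equals $\Pi$ when Lemma 1 applies. ∎

The agents learn the true histogram if the average is conserved on every sample path.

**Condition 5 (Mean preservation).** $\mathbf 1^\top\mathbf Q(t)=n\Pi$ for all $t$.

**Corollary 1.** *Under Conditions 1–5 and $(*)$, $\mathbf Q(t)\to\mathbf 1\Pi$ almost surely.*

*Proof.* Let $t\to\infty$ in Condition 5. ∎

This completes the proof of the main result. Nothing below is needed for it.

### C. Rate of convergence

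A second result [1, Theorem 2] asserts that the mean squared error is $O(\delta(t))$. Some restriction on the steps is necessary, as Section IV shows. The following version uses Chung's classical induction [11]; compare [8, Theorem 3.2].

**Theorem 2 (Rate of convergence).** *In Theorem 1, suppose that the implied constants are deterministic and that $\delta(t)=a/(t+b)$, with $b>0$ and $2a\gamma>1$. Then $\mathbb E\|\mathbf Q(t)-\mathbf 1\mathbf q^*\|^2=O(1/t)$.*

*Proof.* Let $J=\frac1n\mathbf 1\mathbf 1^\top$ and $u(t)=\mathbb E\|(I-J)\mathbf Q(t)\|^2$. By (7), the mean squared error equals $u(t)+\mathbb E\|J\mathbf R(t)\|^2$. The bounds in step 2 and the orthogonality of martingale differences show that the second term is $O\big(\sum_{s\ge t}\delta(s)^2\big)=O(1/t)$.

Apply $I-J$ to (4) and take expected squared norms. The cross term containing $\mathbf N(t)$ vanishes. Since $\mathbf Q(t)$ is bounded and $\mathbf D(t)=O(\delta(t))$, (6) gives a constant $K$ such that
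$$u(t+1)\le\big(1-2\gamma\delta(t)\big)u(t)+K\delta(t)^2$$
for $t\ge T$. Take $T$ large enough that $2\gamma\delta(T)\le1$, and choose $c\ge K/(2\gamma-1/a)$ with $u(T)\le c\delta(T)$. If $t\ge T$ and $u(t)\le c\delta(t)$, then
$$u(t+1)\le c\big(\delta(t)-\delta(t)^2/a\big)\le c\delta(t+1).$$
By induction, $u(t)=O(1/t)$. ∎

### D. Example algorithms revisited

Both algorithms satisfy Condition 1 and have bounded weights, so $(*)$ holds with $H=-L$. Assume Condition 2.

*1) Averaging.* Each update is a convex combination of probability vectors. We have $\bar H(t)=-L$ and $\bar{\mathbf C}(t)=0$, and Lemma 1 applies. By Theorem 1, the agents reach a consensus whose mean is $\Pi$.

*2) Exchange with censoring.* The update is
$$Q_i(t+1)=Q_i(t)+\delta(t)\sum_jW_{ij}(t)\big(Y_j(t)-Y_i(t)\big).$$
It preserves each row sum. Only the transmitted coordinate can decrease, and it loses at most $w\delta(t)$. The estimates therefore remain probability vectors. Symmetry of $W(t)$ gives Condition 5.

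Given $\mathcal F_t$, the probability that some agent is silent is at most $nMw\delta(t)$. Outside that event, $S(t)=-L$. Hence $\bar H(t)=\bar S(t)=-L+O(\delta(t))$, and
$$\mathbb E[S(t)\mathbf Y(t)\mid\mathcal F_t]=-L\mathbf P(t)+O(\delta(t))=-L\mathbf Q(t)+O(\delta(t)).$$
With (2), this verifies Conditions 3 and 4. By Corollary 1, every agent learns $\Pi$ almost surely.

## IV. Counterexamples

Take $n=M=2$, $X_1=1$, $X_2=2$ and $\delta(t)=1/(t+1)$, so that $\Pi=(\frac12,\frac12)$. Unless stated otherwise, $\mathbf P(t)=\mathbf Q(t)$. In each example the estimates are probability vectors, and Conditions 1–4 hold as printed in [1], including the eigenvalue bound.

### A. Connectivity and second moments

If all weights are zero, then $H=0$ and the agents never agree. So the second part of $(*)$ cannot be dropped.

For the first part, let $A(t)=0$. Independently in each round, with probability $\delta(t)/8$, set
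$$W_{12}(t)=W_{21}(t)=B_{11}(t)=B_{22}(t)=1/\delta(t).$$
Otherwise set all weights to zero. Then $\bar{\mathbf C}(t)=0$ and
$$\bar H(t)=H=\frac18\begin{pmatrix}-1&1\\1&-1\end{pmatrix}.$$
An active round swaps the two point masses. By the second Borel–Cantelli lemma there are almost surely infinitely many swaps, so $\mathbf Q(t)$ does not converge.

### B. The mean of the limit

Run the averaging algorithm with $w_{12}=1/8$, but set $W_{21}(0)=A_{22}(0)=0$. Then $(*)$ holds, as do the hypotheses of [1, Lemma 2]. After one round,
$$Q_1(1)=(\tfrac78,\tfrac18),\qquad Q_2(1)=(0,1).$$
The expected average is constant from then on, so $\mathbb E[\mathbf q^*]=(\frac7{16},\frac9{16})\ne\Pi$.

Symmetric weights alone do not prevent bias. Keeping the original weights and setting $P_1(0)=\mathbf e_2$, which Condition 4 permits, gives the same $\mathbf Q(1)$.

### C. The rate

Run the unmodified averaging algorithm with $w_{12}=1/8$. Then
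$$\mathbb E[Q_1(t)-Q_2(t)]=(\mathbf e_1-\mathbf e_2)\prod_{s=1}^t\Big(1-\frac1{4s}\Big),$$
whose norm has order $t^{-1/4}$. Also $\|\mathbf Q(t)-\mathbf 1\mathbf q^*\|^2\ge\frac12\|Q_1(t)-Q_2(t)\|^2$. By Jensen's inequality, the mean squared error is at least a positive constant times $t^{-1/2}$, and so is not $O(\delta(t))$.

## V. Discussion

Probability enters the convergence proof only in step 2. Step 3 is deterministic, so it does not matter that $\mathbf R(t)$ depends on the future. The same proof allows weaker hypotheses in two directions.

First, Conditions 3 and 4 enter step 2 only through the convergence of $\sum_t\delta(t)\mathbf D(t)$. Their $O(\delta(t))$ bounds can be replaced by any bound $\eta(t)\to0$ with $\sum_t\delta(t)\eta(t)<\infty$.

Second, almost sure consensus does not require the estimates to be probability vectors, provided the implied constants are deterministic. In that case $\|\mathbf D(t)\|=O\big(\delta(t)(1+\|\mathbf Q(t)\|)\big)$. Put $m(t)=1+\mathbb E\|\mathbf Q(t)\|^2$. Since $I+\delta(t)H$ is nonexpansive for large $t$, (4) gives $m(t+1)\le\big(1+O(\delta(t)^2)\big)m(t)$. So $m(t)$ is bounded and $\sum_t\delta(t)\mathbb E\|\mathbf D(t)\|<\infty$, which is all that step 2 needs.

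The proof does use a fixed limiting matrix $H$. It does not cover the switching mean dynamics or the asymptotic normality treated in [3].

## References

[1] A. D. Sarwate and T. Javidi, "Distributed learning of distributions via social sampling," *IEEE Trans. Automat. Control*, vol. 60, no. 1, pp. 34–45, 2015. arXiv:1305.4548.

[2] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[3] Q. Liu, X. He, and H. Fang, "Asymptotic properties of distributed social sampling algorithm," arXiv:1901.06162, 2019.

[4] H. Fang, H.-F. Chen, and L. Wen, "On control of strong consensus for networked agents with noisy observations," *J. Syst. Sci. Complex.*, vol. 25, 2012.

[5] H.-F. Chen, *Stochastic Approximation and Its Applications*. Kluwer, 2002.

[6] M. Huang and J. H. Manton, "Coordination and consensus of networked agents with noisy measurements: Stochastic algorithms and asymptotic behavior," *SIAM J. Control Optim.*, vol. 48, no. 1, pp. 134–161, 2009.

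[7] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise," *IEEE Trans. Signal Process.*, vol. 57, no. 1, pp. 355–369, 2009. arXiv:0711.3915.

[8] G. Chen, X. Duan, W. Mei, and F. Bullo, "Linear stochastic approximation algorithms and group consensus over random signed networks: A technical report with all proofs," arXiv:1708.06851, 2017.

[9] M. Bravo and R. Cominetti, "Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds," arXiv:2208.04193, 2022.

[10] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.

[11] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, pp. 463–483, 1954.
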